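# The Price of Decoder State in Zero-Delay Universal Lossy Source Coding

Claude

*Autonomous unpublished manuscript*

***Abstract*— Known schemes for limited-delay lossy coding of individual sequences compete with reference decoders that see only a window of recent channel symbols. We remove this restriction and determine what its removal costs. For any finite class of codes whose decoders have at most $S$ states, we give a scheme of the same rate and delay whose normalized distortion redundancy on $T$ symbols is $S^{1/4}/\sqrt T$, up to logarithmic factors. In particular, over finite alphabets, a single zero-delay scheme asymptotically matches every zero-delay finite-state code on every sequence. We prove that the exponent $1/4$ is optimal at zero delay, even for two reference codes over fixed finite alphabets. Thus general states are exponentially more expensive than window states, for which the known dependence is $\sqrt{\ln S}$. With a noisy channel or with side information at the decoder, we obtain redundancy $\sqrt{S/T}$ up to logarithmic factors, and we show that side information makes this larger exponent necessary.**

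***Index Terms*— Distortion redundancy, finite-state decoders, individual sequences, joint source-channel coding, universal coding, Wyner–Ziv coding, zero-delay coding.**

## I. Introduction

A sequential lossy code turns a source sequence $x_1,x_2,\ldots$ into one symbol from $[M]=\{1,\ldots,M\}$ per time step. The receiver must reproduce $x_t$ after a fixed delay, which may be zero. In the individual-sequence setting nothing is assumed about the source. A scheme is judged by its distortion redundancy: the largest amount by which its average distortion can exceed that of the best code in a reference class.

Linder and Lugosi [1] introduced this problem and showed that the redundancy relative to scalar quantizers can be made to vanish. Weissman and Merhav [2] obtained redundancy of order $T^{-1/3}$ for any finite class whose decoders have *memory $s$*, meaning that they use only the current channel symbol and the $s$ preceding ones. Matloub and Weissman [3] treated noisy channels, allowing finite-state encoders but again finite-memory decoders. Reani and Merhav [4] treated scalar codes with side information. György and Neu [5] used the Shrinking Dartboard algorithm [6] to reach redundancy $O(\sqrt{(s+\ln(TN))\ln N/T})$ for $N$ codes. They obtained the same order for noisy channels and for side information.

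The usual benchmark for individual sequences, however, is the finite-state machine, whose state may depend on the entire past. Such machines can be matched in lossless compression [7] and in prediction [8]. They can also be matched in lossy compression, by block codes whose delay grows without bound [9]–[11]. To our knowledge, no scheme of fixed delay was known to match general finite-state decoders, at any rate of convergence.

The obstacle is synchronization. To change to another reference code, the receiver needs the current state of its decoder. Sending one of $S$ states takes $\log_M S$ steps. Meanwhile the reference decoder consumes $\log_M S$ new symbols, so the receiver may be as far behind as before. A window decoder eventually forgets the missed symbols, but a general decoder need not.

In this paper we show that synchronization is always possible, and that in the worst case it takes about $\sqrt S$ steps. For classes of fixed size the results are as follows.

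- Redundancy $S^{1/4}/\sqrt T$ is achievable, up to logarithmic factors, at every delay (Theorem 1). This gives a scheme that is universal for all finite-state codes (Corollary 1).
- At zero delay this rate is optimal up to logarithmic factors (Theorem 2). For comparison, a memory-$s$ decoder has $S=M^s$ states, so the bound of [5] grows only like $\sqrt{\ln S}$.
- With side information the optimal exponent of $S$ becomes $1/2$ (Theorems 3 and 4).

Hence, over arbitrary alphabets, zero-delay universality is possible up to about $2\log_2T$ bits of decoder state, and with side information up to about $\log_2T$ bits.

Our scheme takes the selection rule and the random synchronization word from [5]. The step that transfers the state is new. It rests on a birthday argument, reminiscent of the $\sqrt n$ bounds for pursuit on random graphs [12]. Its noisy version uses rejection sampling, as in [13]. The lower bounds use random signs held constant over blocks, a standard device for switching costs [6], [14]. The main work is to prove that *every* scheme pays such a cost, including schemes that never imitate a reference code. One estimate needed for this adapts Maurey's sampling method and the chaining arguments of [15], [16].

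Section II recalls the prediction algorithm and Section III defines the model. Section IV presents the scheme and Section V the lower bound. Section VI covers noise and side information.

## II. Prediction With Few Switches

Let $d_{t,i}\in[0,1]$, $i\in[N]$, be losses fixed in advance. The Shrinking Dartboard (SD) algorithm with parameter $\eta>0$ chooses a random action $i_t$ using only the losses before time $t$. We need just the following guarantee ([6]; see [5, Lemmas 2 and 3]).

*Lemma 1:* For every $T\ge1$,
$$\mathbb E\sum_{t=1}^T d_{t,i_t}\le\min_i\sum_{t=1}^Td_{t,i}+\frac{\ln N}{\eta}+\frac{\eta T}{8},$$
and the expected number of times $1<t\le T$ with $i_t\ne i_{t-1}$ is at most $\eta T$.

## III. Sequential Source Codes With Finite-State Decoders

Fix $M\ge2$ and a distortion measure $d:\mathcal X\times\widehat{\mathcal X}\to[0,1]$. A scheme of delay $\delta$ computes $y_t\in[M]$ from $x^{t+\delta}=(x_1,\ldots,x_{t+\delta})$ and private randomness. Its decoder computes $\hat x_t$ from $y^t$. We write $\widehat D_T=\sum_{t\le T}d(x_t,\hat x_t)$.

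A reference code is a deterministic scheme with the same $M$ and $\delta$. Its decoder *has $S$ states* if
$$\hat x_t=g_t(z_{t-1},y_t),\qquad z_t=\Gamma_t(z_{t-1},y_t),$$
where $z_t$ ranges over a set of size $S$ and $z_0$ is fixed. The decoder is *time-invariant* if $g_t$ and $\Gamma_t$ do not depend on $t$. Reference encoders are unrestricted, and so is the memory of the competing scheme.

For a class $\mathcal F$ of $N$ reference codes, let $d_{t,i}$ be the distortion at time $t$ of code $i$, run from time 1. Put $D_{T,i}=\sum_{t\le T}d_{t,i}$. The normalized distortion redundancy is
$$\widehat R_T=\sup_{x^{T+\delta}}\frac1T\Big(\mathbb E\widehat D_T-\min_iD_{T,i}\Big).$$

## IV. The Algorithm

The encoder simulates all reference codes and runs SD on their distortions. When SD selects a new code, the encoder tries to predict a *future* state of its decoder. About $\sqrt S$ states are reachable in $\frac12\log_MS$ steps. A random list of about $\sqrt S$ states has a fair chance of meeting a set of this size, and a position in the list can be sent in those same steps. The prediction is right with probability of order $1/\sqrt S$. The encoder learns whether it was right, and tries again if it was not.

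Choose a prime $p\in(S,2S]$ and regard each state set as a subset of $\mathbb Z_p$. Let $K=\lceil\sqrt{p/2}\rceil$, and let $h$ be the least positive integer with $M^h\ge K$. Divide time into slots of length
$$m=A+\lceil\log_M(Np^2)\rceil+h,\qquad A=\lceil2\log_MT\rceil .$$

**Algorithm 1** Universal Coding Against Finite-State Decoders

*Encoder:*

1. Draw a key uniformly from $[M]^A$ and send it in the first slot. Initially no code is *active*.
2. At the first time $t$ of each later slot, set $i=i_t$. If $i$ is active, send the channel symbols of code $i$ throughout the slot. This is a *data slot*.
3. Otherwise use a *control slot*:
   - Draw $\alpha_0\in\mathbb Z_p$ and $\alpha_1\in\mathbb Z_p\setminus\{0\}$ uniformly and independently. Send the key and $(i,\alpha_0,\alpha_1)$.
   - At the first of the remaining $h$ steps, the current channel symbol of code $i$ is known. Let $R$ be the set of states that decoder $i$ can reach at the end of the slot, over all values of the other $h-1$ symbols.
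   - In these $h$ steps send the least $j\in\{0,\ldots,K-1\}$ with $\alpha_0+j\alpha_1\in R$, or $j=0$ if there is none.
   - If $\alpha_0+j\alpha_1$ turns out to be the true state at the end of the slot, the slot *succeeds* and $i$ becomes the only active code. Otherwise no code is active.

*Decoder:*

1. Read the key from the first slot.
2. At the end of each later slot that began with the key, install decoder $i$ in state $\alpha_0+j\alpha_1$.
3. Always run the installed decoder on the incoming symbols. Output anything if no valid decoder and state are installed.

*Theorem 1:* Let $N,T\ge2$, and let $\mathcal F$ consist of $N$ delay-$\delta$ codes whose decoders have at most $S$ states. With $\eta=\sqrt{\ln N/(m\sqrt S\,T)}$, Algorithm 1 has delay $\delta$ and satisfies
$$\widehat R_T\le C\,S^{1/4}\sqrt{\frac{\ln N\,\ln(TNS)}{T}},$$
where $C$ is an absolute constant.

*Corollary 1:* For any countable class of delay-$\delta$ codes with finite-state decoders, there is one horizon-independent delay-$\delta$ scheme such that
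$$\mathbb E\widehat D_T\le D_{T,i}+C_i\sqrt T\ln T$$
for every code $i$, every $T\ge2$ and every source sequence. The constant $C_i$ depends on neither $T$ nor the sequence. For finite alphabets, the class may consist of all time-invariant finite-state encoder–decoder pairs of delay $\delta$.

*Proof of Theorem 1:* Fix the source and condition on the whole sequence $(i_t)$. Consider a control slot, given everything before it. The set $R$ and the true final state $z^*\in R$ are then fixed, and $|R|\le M^{h-1}\le K$.

The list $\{\alpha_0+j\alpha_1:0\le j<K\}$ contains a given point with probability $K/p$. It contains two given points with probability $K(K-1)/(p(p-1))$. The slot succeeds if the list meets $R$ exactly in $z^*$. Since $2(K-1)^2\le p-1$, this has probability at least
$$\frac Kp\Big(1-\frac{(K-1)^2}{p-1}\Big)\ge\frac K{2p}\ge\frac1{4\sqrt S}.\tag{1}$$

SD must switch between the start of a successful slot and the start of the next control slot. So the number of successes exceeds the number of switches by at most one. By (1) and Lemma 1, the expected number of complete control slots is at most $4\sqrt S(1+\eta T)$.

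The positions and contents of the data slots do not depend on the key. Hence some data slot begins with the key with probability at most $TM^{-A}\le1/T$. If none does, the receiver is in the correct state throughout every data slot. Its distortion then equals $d_{t,i_t}$ except in the first slot, a last incomplete slot, the control slots, and the data slots in which SD switches. Therefore
$$\begin{aligned}\mathbb E\widehat D_T-\min_iD_{T,i}&\le\frac{\ln N}\eta+\frac{\eta T}8+1+m\big(2+\eta T+4\sqrt S(1+\eta T)\big)\\&\le 8\sqrt{m\sqrt S\,T\ln N}+7m\sqrt S.\end{aligned}\tag{2}$$
We have $m=O(\ln(TNS))$. The theorem follows from (2) if $m\sqrt S\le T$, and from $\widehat R_T\le1$ otherwise. ■

*Proof of Corollary 1:* Enumerate the codes. On the interval $[2^r,2^{r+1})$, run Algorithm 1 with horizon $2^r$ on those of the first $r$ codes that have at most $r$ states. The simulated reference codes are not restarted. This is allowed because the receiver never uses their initial states.

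The proof of (2) applies to every prefix of the interval and gives an excess of $O(r2^{r/2})$. A fixed code is omitted from only finitely many intervals, so summing over $r$ proves the claim. ■

## V. A Matching Lower Bound

From now on, $c$ and $C$ denote positive constants that depend only on $M$ and may change from line to line.

*Theorem 2:* For every $M\ge2$ there are finite alphabets and a distortion measure with the following property. For all sufficiently large $S$ there are two zero-delay codes, with memoryless encoders and time-invariant decoders of at most $S$ states, against which every zero-delay scheme has
$$\widehat R_T\ge\frac c{\ln S}\,\min\Big\{1,\ \frac{S^{1/4}}{\sqrt T\,\ln^7S}\Big\}\qquad\text{for all }T\ge\ln^2S.$$
If the alphabets may depend on $S$, the leading factor $1/\ln S$ can be dropped.

*Remark (Common randomness):* The proof bounds the average redundancy over a random source. It therefore also applies when the encoder and decoder share randomness.

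We first reduce the theorem to a property of a tracking problem, and then construct an automaton with this property.

### A. From Tracking to Redundancy

A *chain* is a sequence of states in which $z_0$ is fixed and $z_t$ is a known function of $t$, $z_{t-1}$ and a fresh uniform $M$-ary letter $u_t$. We require that $z_t$ determine $u_t$. In Section VI the update will also use a side information symbol.

Take two copies $z^1,z^2$ driven by independent letters. A *tracking encoder* chooses $y_t\in[M]$ from both copies up to time $t$ and from auxiliary randomness independent of them. An *estimate* at time $t_1$ is a pair $(I,\hat z)$, with label $I\in\{1,2\}$, computed from the receiver's data up to $t_1$. It is *wrong* if $\hat z\ne z^I_{t_1}$.

Call the chain *$\ell$-rigid* if the following holds for every tracking encoder, all $1\le t_0<t_1\le t_0+\ell$, and every estimate at $t_1$. There is a label $J$, computed from the receiver's data up to $t_0$, such that
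$$\mathbb P[I\ne J]\le32M^2\,\mathbb P[\text{wrong}].\tag{3}$$
It is essential that (3) has no additive error, since even rare free switches could earn a gain linear in $T$.

Cut the times $2,3,\ldots$ into *frames* of length $W$. A *readout* is a function $o_t$ of $t$ and $z_t$ such that the readouts in a frame determine the state at its end. We use two kinds:

- $W=1$ and $o_t=z_t$;
- $W>1$, there is no side information, and $o_t$ contains $u_{t-1}$ and $u_t$.

Let the source symbol be $x_t=(o^1_t,o^2_t,\sigma_t)$ with $\sigma_t\in\{-1,0,1\}$, and define
$$d\big(x_t,(i,o)\big)=\tfrac12\mathbb I\{o\ne o_t^i\}+\beta\big(1+(-1)^i\sigma_t\big),\qquad\beta=\frac1{640M^4}.$$
Reference code $i$ sends $u^i_t$. Its decoder follows copy $i$ and outputs $(i,o^i_t)$.

*Lemma 2:* If the chain is $\ell$-rigid and $T,\ell\ge2W$, then every zero-delay scheme satisfies $\widehat R_T\ge\frac cW\min\{1,\sqrt{\ell/T}\}$ against these two codes.

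*Proof:* Group the frames into blocks of $G=\lfloor\ell/W\rfloor$ frames, and give each block an independent uniform sign. Let $\sigma_t$ be this sign at the last time of each frame, and $0$ at all other times. Let $(I_t,\hat o_t)$ be the output of the scheme, and let $e_t$ be the probability of a *mismatch*, that is, of $\hat o_t\ne o_t^{I_t}$.

If $W>1$, then
$$\mathbb P[I_{t-1}\ne I_t]\le2M^2(e_{t-1}+e_t).\tag{4}$$
To see this, condition on $y^{t-2}$ and consider the $M^2$ values of $(y_{t-1},y_t)$. For each value, avoiding a mismatch at both times fixes two fresh letters, and it fixes three if the labels differ. So if some value changes the label, a mismatch has conditional probability at least $M^{-2}-M^{-3}\ge1/(2M^2)$. This proves (4).

At the end $t_1$ of a frame, form the estimate with label $I_{t_1}$ and with the state indicated by the outputs $\hat o_t$ in that frame (an arbitrary state if they are inconsistent). It can be wrong only if the frame contains a mismatch or a change of label. By (4), this has probability at most $5M^2\sum_{t\in\text{frame}}e_t$.

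Apply (3) with $t_0$ the time just before the current block. The delay is zero, so $J$ is independent of $\sigma_{t_1}$. Hence
$$\beta\,\mathbb E\big[(-1)^{I_{t_1}}\sigma_{t_1}\big]\ge-2\beta\,\mathbb P[I_{t_1}\ne J]\ge-\tfrac12\sum_{t\in\text{frame}}e_t .$$
Summing over frames gives $\mathbb E\widehat D_T\ge\beta T$.

The better reference code has distortion $\beta T-\beta|\sum_{t\le T}\sigma_t|$. There are $F=\lfloor(T-1)/W\rfloor$ complete frames, so Khintchine's inequality gives
$$\mathbb E\Big|\sum_{t\le T}\sigma_t\Big|\ge c\sqrt{F\min\{F,G\}}\ge\frac cW\sqrt{T\min\{T,\ell\}}.\qquad■$$

### B. An Automaton That Is Hard to Join

Let $n$ be large and $\lambda=\ln n$. All $o(1)$ terms tend to zero as $n\to\infty$, uniformly in everything except $M$. Let $L$ be the least integer with $M^L\ge\lambda^{12}$, and let $k$ be the largest integer with $M^k\le n$.

The state set is $\Omega=[M]^L\times[n]$. For each word $\omega\in[M]^{L+1}$ and each residue $t$ modulo $k+1$, choose a permutation $\pi_{t,\omega}$ of $[n]$. The letter $u$ at time $t$ acts by
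$$(a_1\cdots a_L,\ b)\ \mapsto\ \big(a_2\cdots a_Lu,\ \pi_{t,\,a_1\cdots a_Lu}(b)\big).$$
We write $zu$ for the successor of $z$, and $P_t$ for the transition matrix under a uniform letter. Distinct words of a common length at most $L$ lead from a given state to distinct states.

The next lemma supplies a measure of how much a distribution $\mu$ reveals about the state at time $t$. It is proved in the Appendix. Norms without a subscript are Euclidean.

*Lemma 3:* For large $n$ the permutations can be chosen so that the following holds with $\epsilon=C\lambda^5/\sqrt n$. There are affine maps $\xi_t$ from distributions on $\Omega$ to $\mathbb R^\Omega$ such that, with $\phi_t(\mu)=\|\xi_t(\mu)\|$, for all $t,\mu,\mu'$,
$$\|\mu\|_\infty-\epsilon\le\phi_t(\mu)\le1+C/\lambda,\tag{5}$$
$$\langle\xi_t(\mu),\xi_t(\mu')\rangle\ge-\epsilon\big(\phi_t(\mu)+\phi_t(\mu')\big)-\epsilon^2,\tag{6}$$
$$\sqrt M\,\phi_{t+1}(\mu P_{t+1})\le\phi_t(\mu)+\epsilon.\tag{7}$$

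By (7), a new letter shrinks $\phi$ by the factor $\sqrt M$. We will deduce from (6) that one channel symbol can restore this factor and almost nothing more.

Set $\ell=\lfloor1/(\lambda\epsilon)\rfloor$ and fix an estimate at time $t_1$. For $t\le t_1$, let $w_i(y^t)$ be the fraction of the $M^{t_1-t}$ continuations of $y^t$ on which the label is $i$. Thus $w_1+w_2=1$. Let $V_i(y^{t_1},z)$ be the indicator that the estimate is $(i,z)$, and for $t<t_1$ define
$$V_i(y^t,z)=\frac1M\sum_u\max_yV_i(y^ty,\,zu).$$
For any tracking encoder, $V_i(y^t,z^i_t)$ is a supermartingale with respect to the entire past, including the auxiliary randomness. It therefore bounds the conditional probability of a correct estimate with label $i$.

*Lemma 4:* For every $t\le t_1$, every $y^t$ and every distribution $\mu$,
$$\sum_z\mu(z)V_i(y^t,z)\le\sqrt{w_i(y^t)}\,\phi_t(\mu)+\epsilon+4M\epsilon(t_1-t).$$

*Proof:* For $t=t_1$ this follows from (5). We proceed by backward induction.

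Assign each state at time $t+1$ to a symbol $y$ that attains the maximum in the definition of $V_i$. This decomposes $\mu P_{t+1}$ as a mixture $\sum_yq_y\mu_y$. Put
$$\psi=\Big(M\sum_yq_y^2\,\phi_{t+1}(\mu_y)^2\Big)^{1/2},$$
and note that $\sum_yq_y\phi_{t+1}(\mu_y)\le\psi$. Using (7), expanding the square and applying (6), we get
$$(\phi_t(\mu)+\epsilon)^2\ge M\Big\|\sum_yq_y\xi_{t+1}(\mu_y)\Big\|^2\ge\psi^2-2M\epsilon\psi-M\epsilon^2 .$$
Thus $\psi\le\phi_t(\mu)+4M\epsilon$.

Since $w_i(y^t)$ is the average of the numbers $w_i(y^ty)$, the Cauchy–Schwarz inequality gives
$$\sum_yq_y\sqrt{w_i(y^ty)}\,\phi_{t+1}(\mu_y)\le\sqrt{w_i(y^t)}\,\psi .$$
Applying the induction hypothesis to each $\mu_y$ completes the step. ■

### C. Rigidity

*Lemma 5:* For large $n$ the chain is $\ell$-rigid.

*Proof:* We first prove the following claim. If $t_1-\ell\le t\le t_1$ and $w_1(y^t)w_2(y^t)\ge1/(4M)$, then, given the entire past up to $t$, the estimate is wrong with probability at least $1/(16M)$.

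Abbreviate $w_i=w_i(y^t)$, and fix a constant $h$ with $Q=M^h\ge(32M)^4$. For large $n$ we have $h\le L$.

Suppose first that $t_1-t\le h$. Each copy ends, independently of the other, in one of $M^{t_1-t}$ equally likely states. At most a fraction $w_i$ of these states can be output with label $i$. So the estimate is wrong with probability at least $(1-w_1)(1-w_2)=w_1w_2$.

Now let $t_1-t>h$. Consider the $Q$ states that copy $i$ can occupy at time $t+h$, and the images of their point masses under $\xi_{t+h}$. These vectors have norm $1+o(1)$ by (5), and their inner products are at least $-o(1)$ by (6). Applying (7) $h$ times shows that their sum has squared norm at most $Q+o(1)$. Their Gram matrix is therefore the identity up to $o(1)$. It follows that $\phi_{t+h}(\mu)\le\|\mu\|+o(1)$ for every $\mu$ supported on these $Q$ states.

For $y\in[M]^h$, let $v$ be the restriction of $V_i(y^ty,\cdot)$ to these states. Lemma 4, with $\mu$ proportional to $v$, gives $\|v\|^2\le\sqrt{w_i(y^ty)}\,\|v\|+o(1)$. Hence the variables $F^i_y=V_i(y^ty,z^i_{t+h})\in[0,1]$ satisfy
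$$\mathbb E(F^i_y)^2\le\frac{w_i(y^ty)}Q+o(1).$$
The families $(F^1_y)$ and $(F^2_y)$ are independent. With $B_i=\max_yF_y^i$, the probability of a correct estimate is at most
$$\mathbb E\max_y(F^1_y+F^2_y)\le\mathbb E\max\{B_1,B_2\}+\mathbb E\max_y\min\{F_y^1,F_y^2\}.$$
Since $\mathbb EB_i^2\le\sum_y\mathbb E(F^i_y)^2\le w_i+o(1)$, we have
$$\mathbb E\max\{B_1,B_2\}^2\le1-\mathbb E(1-B_1^2)\,\mathbb E(1-B_2^2)\le1-w_1w_2+o(1).$$
Also,
$$\mathbb E\max_y\min\{F_y^1,F_y^2\}^4\le\sum_y\mathbb E(F^1_y)^2\,\mathbb E(F^2_y)^2\le\frac1Q+o(1).$$
So the estimate is correct with probability at most $\sqrt{1-w_1w_2}+Q^{-1/4}+o(1)\le1-1/(16M)$. This proves the claim.

Let $J$ maximize $w_i(y^{t_0})$, and let $\bar J$ be the other label. Let $\tau$ be the first time in $[t_0,t_1]$ at which $w_{\bar J}(y^\tau)\ge1/(2M)$, if there is one. The quantity $w_{\bar J}$ starts at $1/2$ or less, and it grows by a factor of at most $M$ per step. Hence $w_{\bar J}(y^\tau)\le1/2$, and the claim applies at $\tau$.

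If $I\ne J$, then $w_{\bar J}(y^{t_1})=1$, so $\tau$ exists. Thus $\mathbb P[\text{wrong}]\ge\mathbb P[I\ne J]/(16M)$, which implies (3). ■

*Proof of Theorem 2:* Let $W$ be the least multiple of $k+1$ that exceeds $2\log_2|\Omega|$, so that $W\le C\lambda$. Draw independent uniformly random maps $\chi_t:\Omega\to[2M]$, one for each residue $t$ modulo $W$, and put $o_t=(u_{t-1},u_t,\chi_t(z_t))$.

Two trajectories through a frame with the same letters and different final states differ at all $W$ times. There are at most $|\Omega|^2M^W$ such pairs, and each has identical values of $\chi$ with probability $(2M)^{-W}$. Since $|\Omega|^22^{-W}<1$, some choice of the maps makes $o_t$ a readout. Its alphabet depends only on $M$.

The reference decoders store $(t\bmod W,z_t)$, so they are time-invariant with $W|\Omega|\le C\lambda^{13}n$ states. Take $n=\lfloor cS/\ln^{13}S\rfloor$. Then there are at most $S$ states, and $\ell\ge c\sqrt S/\ln^{13}S$. Lemmas 2 and 5 give the stated bound. The readout $o_t=z_t$, with frames of length one, gives the last assertion. ■

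## VI. Extensions

Now let the symbols $y_t$ pass through a known discrete memoryless channel of positive capacity, without feedback. The receiver may also observe side information $v_t$, produced from $x_t$ by a known memoryless channel that is independent of the first one. The state update and the output of a reference decoder may use both observations. As in [3], [5], we let $d_{t,i}$ denote the *expected* distortion of code $i$, which the encoder can compute.

*Theorem 3:* In this setting, for any $N\ge2$ delay-$\delta$ codes with at most $S$ decoder states and any $T\ge2$, there is a delay-$\delta$ scheme with
$$\widehat R_T\le C'\sqrt{\frac{S\ln N\,\ln(TNS)}T},$$
where $C'$ depends only on the communication channel.

For window decoders, side information leaves the known upper bound unchanged [5]. For general decoders it doubles the optimal exponent of $S$.

*Theorem 4:* Let the communication channel be noiseless. For all sufficiently large $S$ there is a Wyner–Ziv problem, with finite alphabets depending on $S$, and two zero-delay codes with time-invariant decoders of at most $S$ states, against which every zero-delay scheme has
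$$\widehat R_T\ge c\min\Big\{1,\ e^{-C\sqrt{\ln S}}\sqrt{S/T}\Big\}\qquad\text{for all }T\ge2 .$$

*Proof of Theorem 3:* Modify Algorithm 1 as follows. The key is uniform on $[T^2]$. A control slot carries the key, the index $i$, and a fresh uniform state $\zeta\in[S]$. These are protected by a channel code of maximal error probability at most $T^{-2}$, for which a slot length $m\le C'\ln(TNS)$ suffices [17]. The first slot sends the key with the same code. The receiver decodes every slot, and installs decoder $i$ in state $\zeta$ whenever the decoded key matches.

The encoder can compute the law $\mu$ of the state that reference decoder $i$, run from time 1, has at the end of the slot. It declares success with probability $\mu(\zeta)$. So each attempt succeeds with probability $1/S$, and given success, $\zeta$ has law $\mu$.

The channel outputs in data slots are independent of the key. Hence, except with probability $1/T$, the receiver behaves like an ideal receiver that is told the positions and contents of the control slots.

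Condition on $(i_t)$ and on the pattern of successes. Each accepted $\zeta$ has the correct law and is independent of later noise. So in every data slot of code $i$, the state of the ideal receiver has the same law as that of reference decoder $i$, and its expected distortion is $d_{t,i}$. The count leading to (2) now applies with $S$ in place of $\sqrt S$. ■

*Proof of Theorem 4:* Choose a prime $n\in[S/(2M),S/M]$, and take the letters from $\{0,\ldots,M-1\}$. Let the $v_t$ be independent and uniform on $\mathbb Z_n\setminus\{0\}$. Append $v_t$ to the source symbol and reveal it as side information. Both copies of the chain use the same $v_t$ and follow
$$z_t=(b_t,u_t),\qquad b_t=b_{t-1}+u_{t-1}v_t\pmod n .$$
Put
$$p=\lceil\sqrt{\ln n}\rceil,\qquad\epsilon=\frac{M^{p-1}(2Mn)^{1/p}}{n-1},\qquad\ell=\Big\lfloor\frac1{p\epsilon}\Big\rfloor .$$
Then $\ell\ge Se^{-C\sqrt{\ln S}}$. By Lemma 2 with $W=1$, it suffices to prove that this chain is $\ell$-rigid.

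*Step 1: posteriors concentrate slowly.* Let $H_t=(y^{t-1},v^t)$. Let $\mu^i_t$ be the law of $b^i_t$ given $H_t$, and let $\nu_t^i$ be the law of $z^i_t$ given $(H_t,y_t)$. Write $\mu_t$ and $\nu_t$ for the concatenations over $i=1,2$.

The $M$ possible vectors $\nu_t$, weighted by their probabilities given $H_t$, are nonnegative and sum to the vector with entries $\mu_t^i(b)/M$. That vector has $\ell_p$ norm $M^{1/p-1}\|\mu_t\|_p$. Hölder's inequality and the superadditivity of $x^p$ therefore give
$$\mathbb E\big[\|\nu_t\|_p\mid H_t\big]\le\|\mu_t\|_p.\tag{8}$$

Next, $\mu^i_{t+1}(b)=\sum_u\nu_t^i(b-uv_{t+1},u)$. For $M$ nonnegative numbers, expanding around the largest one shows that
$$\Big(\sum_ux_u\Big)^p\le\sum_ux_u^p+pM^{p-1}\sum_{u\ne u'}x_u^{p-1}x_{u'} .$$
For $u\ne u'$ the map $(b,v)\mapsto(b-uv,b-u'v)$ is injective. Also $\|\nu_t\|_{p-1}^{p-1}\le(2Mn)^{1/p}\|\nu_t\|_p^{p-1}$. Hence
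$$\mathbb E\big[\|\mu_{t+1}\|_p^p\mid H_t,y_t\big]\le\|\nu_t\|_p^p+\frac{pM^{p-1}}{n-1}\|\nu_t\|_{p-1}^{p-1}\le\big(\|\nu_t\|_p+\epsilon\big)^p.\tag{9}$$

Given $(H_{t_1},y_{t_1})$, an estimate at $t_1$ is correct with probability at most $\|\nu_{t_1}\|_p$. Combine (8), (9) and Jensen's inequality, and use $\|\nu_t\|_p\le2^{1/p}\|\nu_t\|_\infty^{1-1/p}$. For $t_1-\ell\le t\le t_1$ this yields
$$\mathbb P[\text{correct}\mid H_t,y_t]\le\|\nu_t\|_p+1/p\le\|\nu_t\|_\infty+o(1).\tag{10}$$

*Step 2: the label cannot change safely.* Let $\gamma=1/(32M^2)$, and call $H_t$ *safe* if $\mathbb P[\text{wrong}\mid H_t]<\gamma$. For each symbol $y$, let $(i(y),z(y))$ locate a largest entry of $\nu_t$ when $y_t=y$. For $t=t_1$, let it be the estimate itself. Define
$$q_y=\mathbb P[y_t=y\mid H_t],\qquad a_y=\mathbb P\big[y_t=y,\ z_t^{i(y)}=z(y)\mid H_t\big].$$
The letters at time $t$ are fresh, so $a_y\le\min\{q_y,1/M\}$. If $H_t$ is safe, then $\sum_ya_y\ge1-2\gamma$, by (10) for $t<t_1$ and by definition for $t=t_1$. Thus, for every $y$,
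$$a_y\ge1/M-2\gamma,\qquad q_y-a_y\le2\gamma .$$

This has two consequences. First, $\|\mu_t^{i(y)}\|_\infty\ge Ma_y>3/4$. Second, let $j$ be the label other than $i(y)$. For any $b$ and any $v\ne0$, the probability given $H_t$ that $b^j_t+u^j_tv=b$ and $z^{i(y)}_t=z(y)$ is at most $M^{-2}$. So when $y_t=y$, whatever the value of $v_{t+1}$,
$$\|\mu^j_{t+1}\|_\infty\le\frac{M^{-2}+2\gamma}{1/M-2\gamma}<\frac34 .$$
Therefore, if $H_t$ and $H_{t+1}$ are both safe, the labels selected at $t$ and $t+1$ agree.

Let $J$ be the label selected at $t_0$. If $I\ne J$, then some $H_t$ with $t_0\le t\le t_1$ is unsafe. Conditioning at the first such time gives $\mathbb P[\text{wrong}]\ge\gamma\,\mathbb P[I\ne J]$, which is (3). ■

## VII. Conclusion

Universal lossy coding at a fixed delay does not require reference decoders of limited memory. For a fixed number of zero-delay codes with $S$ decoder states, the worst-case redundancy is $\min\{1,S^{1/4}/\sqrt T\}$ up to logarithmic factors. With unrestricted side information, $S^{1/4}$ is replaced by $S^{1/2-o(1)}$.

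We have not optimized the logarithmic factors or the dependence on $N$, and the lower bounds concern zero delay only. The exponent of $S$ remains open for a fixed noisy channel without side information, and for side information over a fixed alphabet.

## Appendix

### A. Estimates for Random Permutations

Let a finite set $\Omega$ be divided into $B$ blocks of size $n$. Let $\pi$ permute each block uniformly and independently. For a real array $\Theta$ on $\Omega\times\Omega$, write $X(\Theta)=\sum_w\Theta(w,\pi w)$ and $\bar X(\Theta)=X(\Theta)-\mathbb EX(\Theta)$.

*Lemma 6:* Let $a,b:\Omega\to[0,\infty)$ and $x>0$. Each of the following holds with probability at least $1-4e^{-x}$.

1. If $|\Theta(w,w')|\le a(w)+b(w')$, then $|\bar X(\Theta)|\le\sqrt{8x}\,(\|a\|+\|b\|)$.
2. If $\Theta(w,w')=a(w)b(w')$, then $\bar X(\Theta)\ge-\|a\|\|b\|\sqrt{2x/n}$.
3. If $\Theta(w,w')=a(w)b(w')$, then $X(\Theta)\le2\,\mathbb EX(\Theta)+x\|a\|_\infty\|b\|_\infty$.

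*Proof:* For part 1, write $\Theta=\Theta'+\Theta''$ with $|\Theta'(w,w')|\le a(w)$ and $|\Theta''(w,w')|\le b(w')$. Reveal the values $\pi w$ in decreasing order of $a(w)$. Two choices of $\pi w$ can be coupled by a swap that affects only $w$ and one later point. So the corresponding martingale difference of $X(\Theta')$ has range at most $4a(w)$. Apply the Azuma–Hoeffding inequality, and treat $\Theta''$ in the same way using $\pi^{-1}$.

The variables $b(\pi w)$ are negatively associated [18]. In parts 2 and 3 this implies $\mathbb Ee^{\theta X(\Theta)}\le\prod_w\mathbb Ee^{\theta a(w)b(\pi w)}$ for every real $\theta$. Part 2 follows by Chernoff's method, using $e^{-s}\le1-s+s^2/2$ for $s\ge0$ and $\sum_w\mathbb E(a(w)b(\pi w))^2\le\|a\|^2\|b\|^2/n$. Part 3 follows from $e^s\le1+2s$ on $[0,1]$. ■

The next bound holds uniformly over a convex hull. Its lower side is much stronger than its upper side, and this asymmetry is what yields (6).

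*Lemma 7:* Let $n$ be large, $\lambda=\ln n$, $B\le n$ and $1\le\Lambda\le n^2$. Let $\mathcal A$ be a set of at most $n^3$ functions $\Omega\to[0,\Lambda]$, each with average 1 on every block. With probability at least $1-1/n$, all $f,g$ in the convex hull of $\mathcal A$ satisfy
$$-C\lambda^2\sqrt{B\Lambda}\;\rho\ \le\ D(f,g)\ \le\ C\lambda^2\Lambda\,\rho,$$
where $D(f,g)=\sum_w(f(w)-1)(g(\pi w)-1)$ and $\rho=\|f-1\|+\|g-1\|$.

*Proof:* For $\theta\in\{1,\Lambda\}$ and real $a,b\ge-1$, let
$$\kappa(a,b)=ab-(a-\theta)^+(b-\theta)^+ .$$
If $a'\ge-1$ and $|a'-a|\le\alpha\max\{\theta,a\}$, then
$$|\kappa(a',b)-\kappa(a,b)|\le4\alpha\theta(|a|+|b|).\tag{11}$$
Indeed, the slope of $\kappa(\cdot,b)$ is at most $|b|$ in absolute value everywhere, and at most $\theta$ above $\theta$. This settles the case $a\le2\theta$. If $a>2\theta$, the part of the segment from $a$ to $a'$ above $\theta$ contributes at most $\alpha a\theta$. The part below $\theta$ contributes at most $2\theta|b|$, and it is empty unless $\alpha\ge1/2$.

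*Approximation.* Now let $a=f-1$ and $b=g-1$. For $i\ge1$, let $\hat f$ be the average of $J_i=\lceil48\lambda\Lambda4^i/\theta\rceil$ independent samples from a distribution on $\mathcal A$ with mean $f$. At $w$, one sample has variance at most $\Lambda f(w)$. By Bernstein's inequality and a union bound over $w$, some realization satisfies $|\hat f-f|\le2^{-i}\max\{\theta,a\}$ everywhere.

Let $a_i$ equal $\hat f-1$ where $|\hat f-1|>2^{1-i}\theta$, and 0 elsewhere. Set $a_0=0$. Then, for all $i\ge0$,
$$a_i\ge-1,\qquad|a_i|\le2|a|,\qquad|a_i-a|\le3\cdot2^{-i}\max\{\theta,a\}.$$
Define $b_i$ from $g$ in the same way. Put $\Theta(w,w')=\kappa(a(w),b(w'))$ and $\Theta_i(w,w')=\kappa(a_i(w),b_i(w'))$. Two uses of (11) give
$$|\Theta_i-\Theta|(w,w')\le36\cdot2^{-i}\theta\big(|a(w)|+|b(w')|\big).\tag{12}$$

*Chaining.* As $f$ and $g$ vary, $\Theta_i-\Theta_{i-1}$ ranges over at most $n^{12J_i}$ arrays. Apply part 1 of Lemma 6 to each of them, with $x=15\lambda J_i$ and with the pair of bounding functions of smallest total norm. By (12), except with total probability $O(\lambda n^{-3})$,
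$$|\bar X(\Theta_i-\Theta_{i-1})|\le C\sqrt{\lambda J_i}\;2^{-i}\theta\rho\le C\lambda\sqrt{\Lambda\theta}\,\rho$$
for all $f,g$ and all $i\le i^*=\lceil3\log_2n\rceil$. Also, (12) gives $|\bar X(\Theta-\Theta_{i^*})|\le C\rho$ for every $\pi$. Since $\Theta_0=0$, we conclude that
$$|\bar X(\Theta)|\le C\lambda^2\sqrt{\Lambda\theta}\,\rho\qquad\text{for all }f,g.\tag{13}$$
For $\theta=\Lambda$ we have $\bar X(\Theta)=D(f,g)$, because $\mathbb ED(f,g)=0$. This proves the upper bound.

*The lower bound.* For $\theta=1$, the difference $D(f,g)-\bar X(\Theta)$ is $\bar X$ of the array $(f(w)-2)^+(g(w')-2)^+$. Apply part 2 of Lemma 6, with $x=9\lambda J$, to all pairs of averages of $J$ elements of $\mathcal A$, for all $J\ge1$. The total failure probability is $O(n^{-3})$. Together with (13), every such pair satisfies
$$D(\hat f,\hat g)\ge-C\lambda^2\sqrt\Lambda\big(\|\hat f-1\|+\|\hat g-1\|\big)-C\|\hat f-1\|\|\hat g-1\|\sqrt{\lambda J/n}.\tag{14}$$

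Finally, take any $f,g$ with $\rho>0$, and let $J=\lceil\Lambda|\Omega|/\rho^2\rceil$. Every element of $\mathcal A$ has squared norm at most $\Lambda|\Omega|$. Hence $\rho^2\le4\Lambda|\Omega|$ and $J\le5\Lambda Bn/\rho^2$. Let $\hat f,\hat g$ be independent $J$-sample averages with means $f,g$. Then $\mathbb E\|\hat f-1\|^2\le2\rho^2$, and the same holds for $\hat g$. By bilinearity, $D(f,g)$ is the mean of $D(\hat f,\hat g)$ over the samples. Averaging (14) gives the lower bound. ■

### B. Proof of Lemma 3

Choose all $\pi_{t,\omega}$ independently and uniformly. Call the permutations used at one time step a *layer*. Any $k+1$ consecutive layers are independent.

*Step 1: few words connect any two states.* Let $r(j)$ be the largest number of words of a common length at most $j$ that lead from one given state to another, over all starting times. We show that $r(k)\le C\lambda^3$ with probability $1-o(1)$.

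Explore the transitions from a given state and time to depth $\lfloor k/4\rfloor$. There are at most $2n^{1/4}$ of them. Each reaches an already discovered state of its level with conditional probability at most $2n^{-3/4}$. So three such collisions occur with probability $O(n^{-3/2})$. By a union bound, with probability $1-o(1)$ no exploration has three. A path is determined by its endpoint and the set of collisions it uses, so $r(k/4)\le4$.

For a length $j\le k$, condition on all layers but the middle one. The number of words from $z$ to $z'$ then has the form in part 3 of Lemma 6, on the set $[M]^{L+1}\times[n]$. The two factors count the paths before and after that layer, so they are at most $r(j/2)$. The mean is at most $M^j/n\le1$. Taking $x=6\lambda$ and a union bound gives $r(j)\le2+6\lambda\,r(j/2)^2$ for all $j\le k$. Two applications give $r(k)\le\bar r$, where $\bar r=C\lambda^3$.

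*Step 2: the effect of one layer.* Fix $t$. For $L\le j\le k+1$ define
$$f_j=|\Omega|\,\mu P_{t+1}\cdots P_{t+j},\qquad\zeta_j=\frac{M^{j/2}}{|\Omega|}(f_j-1),$$
and define $f_j',\zeta_j'$ from $\mu'$ in the same way. Since $j\ge L$, the function $f_j$ has average 1 on each of the $B=M^L$ blocks $\{a\}\times[n]$. By Step 1, $f_j\le\Lambda_j=\bar r|\Omega|/M^j$ for $j\le k$.

For $v\in[M]$, put $F_v(a,b)=f_j(va_1\cdots a_{L-1},b)$, and define $F'_v$ likewise. Then
$$f_{j+1}(a,b)=\frac1M\sum_vF_v\big(a,\pi^{-1}_{t+j+1,\,va}(b)\big),\qquad\sum_v\langle F_v-1,F'_v-1\rangle=M\langle f_j-1,f'_j-1\rangle.$$
Expanding the inner product gives
$$\Delta_j:=\langle\zeta_{j+1},\zeta'_{j+1}\rangle-\langle\zeta_j,\zeta'_j\rangle=\frac{M^{j-1}}{|\Omega|^2}\sum_{v\ne v'}D(F_v,F'_{v'}).$$
In the term $(v,v')$, the permutation on block $a$ is $\pi^{-1}_{t+j+1,v'a}\pi_{t+j+1,va}$. These permutations are uniform, independent across blocks, and independent of the layers that define $f_j$.

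Apply Lemma 7 with $\mathcal A$ the set of all functions $F_v$ that arise from point masses $\mu$. Here $\rho\le\sqrt M\,|\Omega|M^{-j/2}(\|\zeta_j\|+\|\zeta_j'\|)$. There are $O(\lambda^2)$ choices of $(t,j,v,v')$. So with probability $1-o(1)$, for all $t,\mu,\mu'$ and $L\le j\le k$,
$$-\epsilon_1\big(\|\zeta_j\|+\|\zeta'_j\|\big)\le\Delta_j\le C\lambda^5M^{-j/2}\big(\|\zeta_j\|+\|\zeta'_j\|\big),\qquad\epsilon_1=\frac{C\lambda^{7/2}}{\sqrt n}.\tag{15}$$
Fix permutations for which this holds. Taking $\mu=\mu'$ gives
$$\|\zeta_j\|-2\epsilon_1\le\|\zeta_{j+1}\|\le\|\zeta_j\|+C\lambda^5M^{-j/2}.\tag{16}$$

*Step 3: the three inequalities.* Define $\xi_t(\mu)=\zeta_k$. In $L$ steps each state spreads uniformly over $M^L$ distinct states. Consequently
$$\langle\zeta_L,\zeta'_L\rangle\ge-1/n,\qquad\|\mu\|_\infty^2-1/n\le\|\zeta_L\|^2\le1 .$$
We have $k\le C\lambda$ and $M^{-L/2}\le\lambda^{-6}$, so summing (16) proves (5).

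By (16), $\|\zeta_j\|\le\phi_t(\mu)+2k\epsilon_1$ for $L\le j\le k$. Summing the lower bound in (15) then gives
$$\langle\xi_t(\mu),\xi_t(\mu')\rangle\ge-1/n-k\epsilon_1\big(\phi_t(\mu)+\phi_t(\mu')+4k\epsilon_1\big),$$
which implies (6).

Finally, $\sqrt M\,\xi_{t+1}(\mu P_{t+1})=\zeta_{k+1}$ and $M^k>n/M$. So (7) is the upper bound in (16) with $j=k$. ■
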